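# Relaxed limits of discrete optimal controls when no relaxation is needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Casas proved that the finite element solutions of a stable, state-constrained elliptic control problem accumulate weakly\* at optimal relaxed controls. We show that this cannot be improved to strong convergence, even for a convex problem with a unique smooth solution. Let the control take values in $[-1,1]$ and enter the equation additively and the cost linearly. On any regular quasi-uniform family of meshes there are then discrete solutions whose limits put a fixed positive mass on $\pm1$ almost everywhere. If the weight of the control in the cost is analytic and is not a polynomial of degree less than the dimension, all solutions on almost all meshes are of this kind. For planar tracking problems with a unique solution and an inactive state constraint, we compute the limit on criss-cross meshes in regions where the optimal control is off its bounds and the target is smooth and nondegenerate. A vanishing Tikhonov parameter $\nu_h$ restores strong convergence there exactly when $\nu_h/h^5\to\infty$. In a final, unstable example, the mesh can select any limit value in the relaxation gap.

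## 1 INTRODUCTION

Casas (1996) discretizes a state-constrained semilinear elliptic control problem with piecewise constant controls and piecewise linear states. Under a stability hypothesis, he proves that the discrete optimal controls accumulate at solutions of the relaxed problem of Warga (1972). Relaxed controls enter because the original problem may have no solution. Do they disappear when it has one? If they do not, which relaxed solution does the discretization choose?

We prove that they do not disappear, and for a standard mesh we identify the choice. Consider, on the unit square, the minimization of $\|y-y_d\|_{L^2}^2$ subject to $-\Delta y=u$ and $|u|\le1$, where $y_d$ is the state of
$$\bar u=\alpha\sin\pi x_1\sin\pi x_2,\qquad 0<\alpha\le 1/3.$$
The only solution is $\bar u$. Yet on criss-cross meshes every sequence of discrete solutions converges to the relaxed control with masses $\frac12,\frac14,\frac14$ at $1$, $-1$ and $4\bar u-1$, however small $\alpha$ is. Section 4 proves a local version of this for semilinear equations and finds the exact amount of regularization that removes the effect. Section 3 gives a lower bound on general quasi-uniform meshes in two and three dimensions, with state constraints allowed to be active. Section 5 concerns the stability hypothesis.

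Without a Tikhonov term, error estimates for the controls are known in the bang-bang case; see Deckelnick and Hinze (2012), Casas, Wachsmuth and Wachsmuth (2018) and Jork (2023). For estimates of the states see Casas and Mateos (2021). Our results concern the region where the control is not bang-bang.

The closest phenomenon is the checkerboarding of topology optimization. Díaz and Sigmund (1995) explain it by a discretization error that favours oscillating designs, and the same idea underlies Section 4; see also Jog and Haber (1996) and Petersson (1999). Seidman (1980) showed that discretized least squares can diverge for ill-posed problems, and Wachsmuth and Wachsmuth (2016) obtained wrong limits from unsuitable control bases. We know of no earlier determination of the limit measure, or of the threshold $h^5$, for the present scheme.

## 2 THE CONTROL PROBLEM AND ITS DISCRETIZATION

Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be open, bounded and convex, with boundary $\Gamma$. In Sections 2–4 we take $\mathcal K=[-1,1]$. A measurable control $u:\Omega\to\mathcal K$ determines the state $y_u$ by
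$$Ay=f(x,y)+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma .$$
The problem is
$$(\mathrm P_\delta)\qquad \min\ J(u)=\int_\Omega\big[L(x,y_u)+c(x)u\big]\,dx\quad\text{subject to}\quad g(x,y_u(x))\le\delta\ \text{ in }\bar\Omega .$$

The hypotheses are those of Casas (1996). The operator $A$ is uniformly elliptic, in divergence form, with Lipschitz coefficients and bilinear form $a$. The functions $f$ and $L$ are Carathéodory, $g$ is continuous and $c\in L^1(\Omega)$. Moreover $f$ is nonincreasing in $y$ and $f(\cdot,0)\in L^2(\Omega)$. For bounded $y$, the function $f$ is Lipschitz in $y$ with a constant in $L^2(\Omega)$, and $|L|$ has an integrable bound.

A relaxed control $r$ assigns measurably to each $x$ a probability measure on $\mathcal K$. The relaxed problem $(\mathrm{RP}_\delta)$ is obtained by integrating the equation and the cost against $r(x)$. We write $u_h\to r$ when the Dirac measures $\delta_{[u_h(x)]}$ converge to $r$ weakly\* in $L^1(\Omega,C(\mathcal K))^*$.

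Since the control enters linearly, $r$ solves $(\mathrm{RP}_\delta)$ exactly when its barycentre $u$ solves $(\mathrm P_\delta)$. If $u_h\to r$, then
$$\lim_{h\to0}\|u_h-u\|_{L^1(\Omega)}=\int_\Omega\int_{\mathcal K}|k-u(x)|\,dr(x)(k)\,dx. \tag{1}$$

Let $\{\mathcal T_h\}$ be a regular family of triangulations satisfying the inverse assumption. They triangulate convex polytopes $\Omega_h$ that exhaust $\Omega$ and have their boundary vertices on $\Gamma$. Let $V_h\subset H_0^1(\Omega)$ be the continuous piecewise linear functions vanishing outside $\Omega_h$. Let $\mathcal U_h$ be the piecewise constant controls, with the boundary elements extended to $\Gamma$. Writing $(\cdot,\cdot)$ for the $L^2$ product, we define $y_h(u_h)\in V_h$ by
$$a(y_h,v)=(f(\cdot,y_h)+u_h,v)\qquad\forall v\in V_h .$$
Problem $(\mathrm P_{\delta h})$ minimizes the resulting cost on $\Omega_h$ over $\mathcal U_h$, with the state constraint imposed at the vertices. As in Casas (1996), we use the standard fact
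$$u_h\in\mathcal U_h,\quad u_h\rightharpoonup u\text{ in }L^2(\Omega)\quad\Longrightarrow\quad y_h(u_h)\to y_u\text{ uniformly}. \tag{2}$$

Let $\delta_0$ be the infimum of the feasible levels. Problem $(\mathrm P_\delta)$ is *stable* if $\delta'\mapsto\inf(\mathrm P_{\delta'})$ is continuous at $\delta$. Theorems 4 and 5 of Casas (1996) state that, if $\delta>\delta_0$ and $(\mathrm P_\delta)$ is stable, then $(\mathrm P_{\delta h})$ is solvable for small $h$ and every weak\* limit point of its solutions solves $(\mathrm{RP}_\delta)$.

## 3 A LOWER BOUND ON GENERAL MESHES

Call an element *interior* if it has no vertex on $\Gamma$. Let $Z_h$ be the space of piecewise constant functions that are supported on interior elements and orthogonal to $V_h$. Adding a member of $Z_h$ to a control does not change its discrete state. The following notion, and the counting argument based on it, come from linear programming.

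**Definition 1** *A control $u_h\in\mathcal U_h$ is basic if no nonzero $z\in Z_h$ vanishes on $\{|u_h|=1\}$.*

Set $\rho=\limsup_{h\to0}\big(\max_T|T|/\min_T|T|\big)$, which is finite.

**Theorem 1**

*(i) If $(\mathrm P_{\delta h})$ is feasible, it has a basic solution.*

*(ii) Let $c$ be real analytic in $\Omega$ and not a polynomial of degree less than $n$. For each combinatorial type of triangulation and almost every position of its interior vertices, all solutions of $(\mathrm P_{\delta h})$ are basic.*

*(iii) If the controls $u_h$ are basic and $u_h\to r$, with barycentre $u$, then*
$$r(x)(\{-1,1\})\ge\frac1{1+\rho}\ \text{ a.e.},\qquad \lim_{h\to0}\|u_h-u\|_{L^1(\Omega)}\ge\frac1{1+\rho}\int_\Omega(1-|u|)\,dx .$$
*In particular, the convergence is strong if and only if $u$ is bang-bang.*

*Proof.* Suppose that $u_h$ is a solution and that $z\in Z_h$ vanishes on $\{|u_h|=1\}$. For small $t$, both $u_h\pm tz$ are feasible and have the same state as $u_h$. Hence
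$$(c,z)=0, \tag{3}$$
and both are solutions. The solution set is compact, and a solution of largest $L^2$ norm is therefore basic. This proves (i).

For (ii), put $m_T=|T|\,z|_T$. The condition $z\in Z_h$ reads
$$\sum_{T\ni x_j}m_T=0\quad\text{for every interior vertex }x_j. \tag{4}$$
This system does not depend on the positions of the vertices. Up to scaling, it has finitely many nonzero solutions of minimal support, and the support of any nonzero solution contains the support of one of them. By (3), it suffices to show that for each minimal $m$ the function
$$\Psi=\sum_T \frac{m_T}{|T|}\int_Tc\,dx$$
of the $N$ interior vertices is nonzero almost everywhere.

Writing the mean values in barycentric coordinates shows that $\Psi$ is real analytic on the connected set $\Omega^N$. The support of $m$ is bounded, so some face belongs to exactly one of its elements, say $T_0$. Differentiate $\Psi$ once with respect to each of the $n$ vertices of that face, in directions $\xi_1,\dots,\xi_n$. Only the term of $T_0$ survives. Now place all vertices at one point $x$. The result is a nonzero multiple of $D^nc(x)[\xi_1,\dots,\xi_n]$. Thus $\Psi\not\equiv0$, and its zero set is null.

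For (iii), recall that the solid angles of a simplex add up to at most half a sphere; see Gaddum (1952). Indeed, a direction points into the simplex from a vertex when only the barycentric coordinate of that vertex decreases. For $n\ge2$, these $n+1$ open cones and their opposites are disjoint.

Fix a closed ball $B\subset\Omega$. Among the elements contained in $B$, let $N_0$ have $|u_h|<1$ and let $N_1$ have $|u_h|=1$. Since $u_h$ is basic, (4) shows that $N_0$ is at most the number of vertices in $B$. By the angle bound, that number is at most half the number of elements meeting $B$. Only $O(h^{1-n})$ elements meet $\partial B$, whereas $N_0+N_1$ is of order $h^{-n}$. Hence $N_0\le(1+o(1))N_1$, and
$$\liminf_{h\to0}\big|B\cap\{|u_h|=1\}\big|\ge\frac{|B|}{1+\rho}.$$
It follows that $\int_B\int_{\mathcal K}|k|^j\,dr(x)(k)\,dx\ge|B|/(1+\rho)$ for every $j$. Letting $j\to\infty$ and shrinking $B$ gives the first inequality. The second follows from (1). If $|u|=1$ a.e., then $r=\delta_{[u]}$ and (1) gives strong convergence. □

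**Remark 1** One can instead fix any sequence of meshes and vary $c$. By (3), all solutions are basic unless $c$ lies in a countable union of closed hyperplanes of $L^1(\Omega)$.

**Remark 2** An active state constraint is a natural source of controls that are not bang-bang. On the unit disc take $-\Delta y=u$, $y\le\delta$ and $J(u)=\int(|x|^2-1)u=-4\int y_u$. For $0<\delta<1/4$, choose $b\in(0,1)$ with $\delta=(1-b^2)/4+(b^2/2)\log b$.

The control $\bar u=\mathbf 1_{\{|x|>b\}}$ is feasible, and its state equals $\delta$ on $\{|x|\le b\}$. By the maximum principle on the annulus, this state dominates every feasible state. So $\bar u$ is the unique solution. The optimal value is convex in $\delta>0$, so the problem is stable. By Theorem 1, on almost all meshes every sequence of discrete solutions satisfies $\liminf\|\bar u_h-\bar u\|_{L^1}\ge\pi b^2/(1+\rho)$.

## 4 THE LIMIT FOR THE TRACKING PROBLEM

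When $c=0$, Theorem 1 leaves open whether some well-chosen discrete solutions converge strongly. We now show that none need do so. Let $n=2$, $A=-\Delta$, $c=0$ and $L=\frac12(y-y_d)^2$, with $y_d\in L^2(\Omega)$ and $f\in C^1(\bar\Omega\times\mathbb R)$. We assume the following.

- **(A1)** Problem $(\mathrm P_\delta)$ has a unique solution $\bar u$, and its state $\bar y$ satisfies $g(x,\bar y(x))<\delta$ in $\bar\Omega$.
- **(A2)** On an open set $\omega\subset\Omega$, the target $y_d$ is of class $C^\infty$ and $|\bar u|<1$ a.e.
- **(A3)** On each compact subset of $\omega$ and for small $h$, the mesh is a grid of axis-parallel squares of side $h$, each cut into four triangles by its diagonals.

By (A1), $\bar u$ stays feasible when $\delta$ is slightly decreased. Together with weak compactness of the controls, this shows that the problem is stable.

We add $\frac{\nu_h}2\|u_h\|_{L^2}^2$ to the discrete cost, where $0\le\nu_h\to0$. The choice $\nu_h=0$ is the original scheme. Let $\operatorname{Proj}$ be the projection onto $[-1,1]$, and let $n_1,\dots,n_4$ be the outer unit normals of a square. In $\omega$ put
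$$s=-\Delta y_d,\qquad \sigma_i=\frac{n_i\cdot\nabla s}{38880}.$$
Let $\omega_0$ be the open subset of $\omega$ on which the four numbers $\sigma_i$ are distinct.

**Theorem 2** *Assume (A1)–(A3) and $\nu_h/h^5\to\lambda\in[0,\infty]$. Let $\bar u_h$ be any solutions of the discrete problems.*

*(i) If $\lambda=0$, then on $\omega_0$*
$$\bar u_h\to\frac14\sum_{j\in\{-3,-1,1,3\}}\delta_{[\operatorname{Proj}(4\bar u+j)]}.$$

*(ii) If $0<\lambda<\infty$, then on $\omega$*
$$\bar u_h\to\frac14\sum_{i=1}^4\delta_{[\operatorname{Proj}(m-\sigma_i/\lambda)]},$$
*where $m(x)$ is chosen so that the barycentre is $\bar u(x)$.*

*(iii) Suppose $\nabla s\not\equiv0$ in $\omega$. Then $\bar u_h\to\bar u$ in $L^1(\omega)$ if and only if $\lambda=\infty$.*

We begin with the optimality conditions. The elementwise means of $\bar u$ are feasible for small $h$, by (2) and (A1). Comparing costs shows that every weak limit point of $\bar u_h$ is optimal. Thus $\bar u_h\rightharpoonup\bar u$, the discrete states $\bar y_h$ converge uniformly to $\bar y$, and the discrete state constraints are eventually inactive.

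Let $\Pi_h$ denote elementwise averaging. The discrete adjoint state $p_h\in V_h$ satisfies
$$a(p_h,v)=(\partial_yf(\cdot,\bar y_h)p_h+\bar y_h-y_d,\ v)\qquad\forall v\in V_h, \tag{5}$$
$$(\Pi_hp_h+\nu_h\bar u_h)(k-\bar u_h)\ge0\qquad\forall k\in\mathcal K,\ \text{ on interior elements}. \tag{6}$$
It converges in $H^1_0(\Omega)$ to the adjoint state $p$ of $\bar u$. By (A2) and the optimality condition for $\bar u$, we have $p=0$ in $\omega$. Hence $\bar y=y_d$ and $\bar u=s-f(\cdot,y_d)$ there.

In particular, $\bar u$ is of class $C^1$ in $\omega$. After removing a relatively closed null set, we may suppose that $|\bar u|<1$ throughout $\omega$. It suffices to work locally, so we fix concentric discs $B_R$, $R_0\le R\le2R_0$, with $\bar B_{2R_0}\subset\omega$.

The piecewise linear function equal to $-2$ at the centres of the squares and $1$ at their corners has mean zero on every triangle. We use it to solve the state and adjoint equations approximately. Define piecewise linear functions $y_h^0$ and $p_h^0$ near $\bar B_{2R_0}$ by
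$$y_h^0=y_d+\frac{h^2s}{72},\quad p_h^0=-\frac{2h^4s}{12960}\qquad\text{at the centres},$$
$$y_h^0=y_d+\frac{h^2s}{18},\quad p_h^0=\frac{h^4s}{12960}\qquad\text{at the corners}.$$

For a continuous function $w=(w_1,\dots,w_4)$, let $[w]_h$ be the piecewise constant function with the value $w_i(x_Q)$ on the triangle of the square $Q$ that lies in direction $n_i$ from its centre $x_Q$. A scalar is identified with a vector having four equal entries.

**Lemma 1** *For $v\in V_h$ supported in $B_{2R_0}$,*
$$|a(y_h^0,v)-(s,v)|\le Ch\|v\|_{L^1},\qquad |a(p_h^0,v)-(y_h^0-y_d,v)|\le Ch^3\|v\|_{L^1}.$$
*Moreover $\Pi_hp_h^0=h^5[\sigma]_h+O(h^6)$.*

*Proof.* Let $\varphi_j$ be the hat function at $x_j$, and let $I_h$ denote nodal interpolation. On this mesh, every piecewise linear $v$ satisfies
$$a(v,\varphi_j)=4v(x_j)-\sum_{\pm,\pm}v\big(x_j+(\pm h/2,\pm h/2)\big).$$
In particular $a(I_hy_d,\varphi_j)=h^2s(x_j)/2+O(h^4)$.

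On a triangle with vertices $z_k$ and barycentric coordinates $\beta_k$,
$$y_d-I_hy_d=-\frac12\sum_{k<l}\beta_k\beta_l\,D^2y_d[z_k-z_l,z_k-z_l]+O(h^3).$$
Each $\varphi_j$ is invariant under a quarter turn about $x_j$. When integrating against it, we may therefore replace $D^2y_d(x_j)$ by $-\frac12s(x_j)\,\mathrm{Id}$. The means of $\beta_1^2$, $\beta_1\beta_2$, $\beta_1^2\beta_2$ and $\beta_1\beta_2\beta_3$ are $\frac16$, $\frac1{12}$, $\frac1{30}$ and $\frac1{60}$. These facts give the following values, up to $O(h)$, with $s=s(x_j)$.

| | centre | corner |
|---|---|---|
| $h^{-2}(1,\varphi_j)$ | $1/3$ | $2/3$ |
| $h^{-2}a(y_h^0,\varphi_j)$ | $s/3$ | $2s/3$ |
| $h^{-4}(y_h^0-I_hy_d,\varphi_j)$ | $5s/432$ | $13s/432$ |
| $h^{-4}(y_d-I_hy_d,\varphi_j)$ | $s/80$ | $7s/240$ |
| $h^{-4}a(p_h^0,\varphi_j)$ | $-s/1080$ | $s/1080$ |

The last row is the third minus the fourth. Since $h^2\sum_j|v(x_j)|\le C\|v\|_{L^1}$, both estimates follow.

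Finally, the corners $z,z'$ of the $i$th triangle of $Q$ satisfy $z+z'-2x_Q=hn_i$. The mean of $p_h^0$ on that triangle is
$$\frac{h^4}{38880}\big(s(z)+s(z')-2s(x_Q)\big)=h^5\sigma_i(x_Q)+O(h^6).\qquad\square$$

Discretization errors outside $\omega$ may be far larger than $h^5$, so we must show that they do not mask this term. Put
$$\varepsilon=h^5+\nu_h,\qquad d=\bar u_h-[\bar u]_h,\qquad e=\bar y_h-y_h^0,\qquad q=p_h-p_h^0 .$$
The state equation, (5) and Lemma 1 give, for $v\in V_h$ supported in $B_{2R_0}$,
$$|a(e,v)-(d,v)|\le C\int(h+|e|)|v|, \tag{7}$$
$$|a(q,v)-(e,v)|\le C\int(h^3+|q|)|v|. \tag{8}$$
Choose $c_0>0$ with $|[\bar u]_h|\le1-c_0$ in $B_{2R_0}$. Taking $k=[\bar u]_h-c_0\operatorname{sign}\Pi_hq$ in (6) yields
$$d\,\Pi_hq\le-c_0|\Pi_hq|+C\varepsilon. \tag{9}$$

**Lemma 2** *We have*
$$\|e\|_{L^2(B_{R_0})}^2+\|\Pi_hq\|_{L^1(B_{R_0})}\le C\varepsilon .$$
*For every compact $S\subset B_{R_0}$ and every nonnegative $\chi\in C_c^\infty(B_{R_0})$,*
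$$h\|q\|_{L^1(S)}=o(\varepsilon),\qquad \int\chi\,d\,\Pi_hq\ge-o(\varepsilon).$$

*Proof.* We use an iteration of De Giorgi type on the quantity
$$E(R)=\varepsilon+\|e\|_{L^2(B_R)}^2+\|\Pi_hq\|_{L^1(B_R)}+\|q\|_{H^1(B_R)}^{8/5}.$$
We already know that $E(2R_0)\to0$. Fix $R$, and write $E=E(R)\le1$ and $G=\|q\|_{H^1(B_R)}$. Then
$$h\le E^{1/5},\qquad \|e\|_{L^2(B_R)}\le E^{1/2},\qquad G\le E^{5/8}.$$
On the union of the elements contained in $B_R$, the inequality $|q-\Pi_hq|\le h|\nabla q|$ gives
$$h\|q\|_{L^1}\le hE+Ch^2G\le CE^{41/40}. \tag{10}$$

*Step 1.* Let $4h\le t\le1$. Let $\chi$ be smooth and supported in $B_{R-t}$, with $|D^j\chi|\le Ct^{-j}$ for $j\le2$. We claim that
$$\Big|\int\chi\,(e^2-d\,\Pi_hq)\Big|\le Ct^{-2}E^{41/40}. \tag{11}$$
Test (7) with $I_h(\chi q)$ and (8) with $I_h(\chi e)$. By (10), their right-hand sides are at most
$$C\big(E^{41/40}+GE^{1/2}+h^3E^{1/2}\big)\le CE^{41/40}.$$

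Denote nodal values by subscripts and put $K_{ij}=a(\varphi_i,\varphi_j)$. Then
$$a(e,I_h(\chi q))-a(q,I_h(\chi e))=\sum_{i,j}K_{ij}\,e_i(\chi_j-\chi_i)\big[(q_j-q_i)+q_i\big].$$
The entries $K_{ij}$ are bounded. Also $\sum_jK_{ij}(\chi_j-\chi_i)=O(h^2t^{-2})$, because $K$ annihilates affine functions. The displayed expression is therefore bounded by $Ct^{-2}E^{1/2}G\le Ct^{-2}E^{9/8}$.

Next, $|(e,I_h(\chi e))-\int\chi e^2|\le Ct^{-1}hE$. On a triangle, the mean of $I_h(\chi q)$ is $\frac13\sum\chi_iq_i$. Since $\sum(q_i-\Pi_hq)=0$, this mean differs from $\chi\,\Pi_hq$ by at most $Ct^{-1}(h|\Pi_hq|+h^2|\nabla q|)$. As $d$ is bounded and piecewise constant,
$$\Big|(d,I_h(\chi q))-\int\chi\,d\,\Pi_hq\Big|\le Ct^{-1}(hE+h^2G).$$
Together these estimates prove (11).

*Step 2.* Now take $t=E^{1/160}$. Group the squares into square blocks of side $\ell$, where $\ell\in[E^{1/5},2E^{1/5}]$ is a multiple of $h$. For small $E$, the blocks meeting $B_{R-t}$ lie in $B_R$. On each block, $q$ and $\Pi_hq$ have the same mean. Poincaré's inequality therefore gives
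$$\|q\|_{L^2(B_{R-t})}\le C\ell G+\ell^{-1}E\le CE^{4/5}. \tag{12}$$

Choose $0\le\chi\le1$ as in Step 1, supported in $B_{R-2t}$ and equal to $1$ on $B_{R-3t}$. On each triangle, $|\nabla I_h(\chi q)-\chi\nabla q|\le Ct^{-1}\max|q|$. Testing (8) with $I_h(\chi q)$ and using (12), we obtain
$$\int\chi|\nabla q|^2\le C\big(t^{-1}G+E^{1/2}\big)E^{4/5}\le Ct^{-1}E^{13/10}.$$
Hence $\|q\|_{H^1(B_{R-3t})}^{8/5}\le Ct^{-1}E^{26/25}$. Combining this with (9) and (11) gives
$$E(R-3t)\le C_1\varepsilon+Ct^{-2}E^{41/40}=C_1\varepsilon+CE^{81/80}. \tag{13}$$

*Step 3.* Start at $R=2R_0$, and apply (13) as long as $E>4C_1\varepsilon$. For small $h$, each step at least halves $E$. The total loss of radius is then at most $CE(2R_0)^{1/160}<R_0$. Consequently $E(R_0)\le4C_1\varepsilon$. The remaining assertions follow from (10) and (11) with $R=R_0$ and a fixed $t$. □

*Proof of Theorem 2.* Put $\theta=\lim h^5/\varepsilon=1/(1+\lambda)$. Let $U_h$ be the $\mathcal K^4$-valued function, constant on each square, that lists the four values of $\bar u_h$ there. Call $w$ *admissible* if it is Lipschitz on $B_{R_0}$, takes values in $\mathcal K^4$, and satisfies $\frac14\sum w_i=\bar u$. We first show that
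$$\limsup_{h\to0}\int\chi\,\big(\theta\sigma+(1-\theta)U_h\big)\cdot(U_h-w)\,dx\le0 \tag{14}$$
for all admissible $w$ and all nonnegative $\chi\in C_c^\infty(B_{R_0})$.

Take $k=[w]_h$ in (6), multiply by $\chi/\varepsilon$ and integrate. By Lemma 1,
$$\frac14\int\chi\,\big(\theta\sigma+(1-\theta)U_h\big)\cdot(U_h-w)\le\frac1\varepsilon\int\chi\,[w-\bar u]_h\,\Pi_hq-\frac1\varepsilon\int\chi\,d\,\Pi_hq+o(1).$$
By Lemma 2, it remains to prove that the first integral on the right is $o(\varepsilon)$.

Up to $O(h\varepsilon)$, that integral equals $([\zeta]_h,q)$, where $\zeta=\chi(w-\bar u)$ is Lipschitz and $\sum\zeta_i=0$. At a centre, $([\zeta]_h,\varphi_j)=0$. At a corner, each of the four types of triangle occurs twice, so $([\zeta]_h,\varphi_j)=O(h^3)$. Hence $|([\zeta]_h,q)|\le Ch\|q\|_{L^1(S)}=o(\varepsilon)$ for a suitable compact $S$. This proves (14).

*Case $\theta<1$.* Let $w_i=\operatorname{Proj}(m-\sigma_i/\lambda)$, where $m(x)$ is the least number that gives the mean $\bar u(x)$. The function $m$ is bounded and measurable. For fixed $\bar u$, the vector $w$ is the projection of $-\sigma/\lambda$ onto a convex set. For fixed $\sigma$, its entries are nondecreasing in $\bar u$ and add up to $4\bar u$. So $w$ is Lipschitz in $(\sigma,\bar u)$, and it is admissible. With $\mu=(1-\theta)m$,
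$$\big(\theta\sigma_i+(1-\theta)w_i-\mu\big)(k-w_i)\ge0\qquad\forall k\in\mathcal K. \tag{15}$$
The weak convergence of $\bar u_h$ gives $\int\chi\mu\sum_i(U_{h,i}-w_i)\to0$. Thus (14) and (15) imply
$$\int\chi\Big[\sum_i\big|\theta\sigma_i+(1-\theta)w_i-\mu\big|\,|U_{h,i}-w_i|+(1-\theta)|U_h-w|^2\Big]\to0. \tag{16}$$
Hence $U_h\to w$ in $L^1_{\rm loc}(B_{R_0})$.

*Case $\theta=1$.* Take the discs inside $\omega_0$, and relabel so that $\sigma_1<\dots<\sigma_4$. The function $w_i=\operatorname{Proj}(4\bar u+5-2i)$ is admissible. Let $j(x)$ be the first index with $|4\bar u+5-2j|\le1$, and set $\mu=\sigma_j$. Then (15) and (16) hold again. They show that $\sum_{i\ne j(x)}|U_{h,i}-w_i|\to0$ in $L^1_{\rm loc}$.

To control the remaining entry, test (7) with the hat function at the centre of each square. Since now $\varepsilon=O(h^5)$, on compact subsets of $B_{R_0}$ we obtain
$$\Big\|\frac14\sum_iU_{h,i}-[\bar u]_h\Big\|_{L^2}\le C\big(h^{-2}\|e\|_{L^2(B_{R_0})}+h\big)\le Ch^{1/2}.$$
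So $U_h\to w$ in $L^1_{\rm loc}(B_{R_0})$ in this case too.

Each type of triangle occupies a quarter of each square. Therefore $U_h\to w$ implies $\bar u_h\to\frac14\sum\delta_{[w_i]}$. This proves (i) and (ii). For $\lambda=\infty$ we have $w_i=\bar u$, and the convergence is strong.

Conversely, suppose that $\bar u_h\to\bar u$ in $L^1(\omega)$. Since $\sum\sigma_i=0$, the function $w=\bar u-\tau\sigma$ is admissible for small $\tau>0$. Then (14) gives $\theta\int\chi|\sigma|^2\le0$. If $\nabla s\not\equiv0$, this forces $\theta=0$, which proves (iii). □

**Corollary 1** *Let $\Omega=(0,1)^2$, $f=0$, $g(x,y)=y$ and $\delta=1$. Let $y_d=\bar u/(2\pi^2)$, where $\bar u=\alpha\sin\pi x_1\sin\pi x_2$ and $0<\alpha\le1/3$. The tracking problem is convex and stable, and $\bar u$ is its only solution. On uniform criss-cross meshes with $\nu_h=0$, every sequence of discrete solutions satisfies*
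$$\bar u_h\to\tfrac12\delta_{[1]}+\tfrac14\delta_{[-1]}+\tfrac14\delta_{[4\bar u-1]},\qquad \|\bar u_h-\bar u\|_{L^1(\Omega)}\to1-\frac{4\alpha}{\pi^2}.$$

*Proof.* The control $\bar u$ is the only one with zero cost. Apply Theorem 2 with $\omega=\Omega$ and $s=\bar u$. The set $\omega_0$ has full measure, and the inner integral in (1) equals $1-\bar u$. □

## 5 THE LIMIT AT AN UNSTABLE LEVEL

The space $Z_h$ also shows what can happen without stability. We now use the general setting of Casas (1996), in which $\mathcal K$ is any compact set and the cost may be nonlinear in $u$.

**Theorem 3** *There are a problem governed by $-\Delta y=u$ on the unit square, with $\mathcal K=\{-1,0,1\}$, and a level $\delta>\delta_0$ with the following properties. The optimal values are $\min(\mathrm{RP}_\delta)=0$ and $\min(\mathrm P_\delta)=1/4$. Every $\tau\in[0,1/4]$ is the limit of $\min(\mathrm P_{\delta h})$ along some regular family of triangulations satisfying the inverse assumption.*

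*Proof.* Let $D=[\frac14,\frac34]^2$. Choose $\eta>0$ so small that the state of $u\equiv1$ exceeds $\eta$ within distance $\eta$ of $D$. Take $\delta=0$ and
$$g(x,y)=\min\{|y|,\eta-y\}-\operatorname{dist}(x,D),\qquad J(u)=\int_D\Big(1-u^2+\frac{|y_u|}\eta\Big)dx .$$
The control $u\equiv1$ is strictly feasible, so $\delta_0<0$.

By continuity, a feasible state satisfies either $y\ge\eta$ throughout $D$ or $y=0$ throughout $D$. In the second case $u=0$ a.e. in $D$. In both cases $J(u)\ge1/4$, and $u=0$ attains this value. The relaxed control $\frac12(\delta_{[-1]}+\delta_{[1]})$ is feasible and has cost zero.

Start from the criss-cross mesh with $1/h\in4\mathbb N$. Let $D_h\subset D$ be a rectangle made of its squares, with $|D_h|\to\tau$. Move the vertices interior to $D_h$ by less than $h^3$, so that their coordinates become algebraically independent over $\mathbb Q$. The family remains regular and satisfies the inverse assumption.

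Consider a square all five of whose vertices were moved. Its four triangle areas are linearly independent polynomials in these coordinates, with rational coefficients. Their values are therefore linearly independent over $\mathbb Q$. Such squares fill $D_h$ up to an area $O(h)$.

By (2) and compactness, neighbouring nodal values of any discrete state differ by less than $\eta$ for small $h$. A feasible discrete state is therefore either at least $\eta$ on $D$, with cost at least $1/4$, or zero on $D$. In the second case, the state equation at the centre of each square considered above gives $\sum|T|\,u_h|_T=0$. This forces $u_h=0$ on that square. Hence $\min(\mathrm P_{\delta h})\ge\tau-o(1)$.

Conversely, let $u_h$ alternate between $1$ and $-1$ around the centre of each square of $D\setminus D_h$, and let it vanish elsewhere. Then $u_h\in Z_h$, so its discrete state is zero. It is feasible, and its cost is $|D_h|\to\tau$. □
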